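# Learning random high-degree depth-three circuits from Gaussian examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a sum of $s$ products, each of $d$ unknown linear forms in $p$ variables, that is observed only at random Gaussian inputs. When the forms have independent Gaussian coefficients and $\min(p,d)$ is at least a large constant times $\log(psd)$, we recover the circuit with high probability, to any precision $\epsilon$, from $\mathrm{poly}(p,s,d)$ noiseless examples in time $\mathrm{poly}(p,s,d)\log(1/\epsilon)$. Both $s$ and $d$ may be far larger than $p$. To our knowledge, no polynomial-time algorithm was known in that regime even with membership queries. The result also covers products that pairwise share a bounded number of forms. The main tool is a replacement for the log-transform that works for sums of monomials. It is an explicit function of an example that, when averaged against a fixed test function, behaves like the sum of the logarithms of the individual monomials. We construct it by extrapolating fractional moments of the response to exponent zero.

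**Keywords:** sparse polynomial, arithmetic circuit, log-transform, replica trick, dependent features, tensor decomposition

## 1. Introduction

Suppose a learner receives i.i.d. examples $(x,y)$ with

$$x\sim\mathcal N(0,I_p),\qquad y=f(x)=\sum_{j=1}^s c_j\prod_{i\in S_j}\langle u_i,x\rangle,\qquad |S_j|=d,$$

and must find the vectors $u_1,\dots,u_N$, the sets $S_j$ and the coefficients $c_j$. The model has two readings. In statistics, $f$ is an $s$-sparse polynomial of the Gaussian features $\langle u_i,x\rangle$, whose covariance matrix is severely rank deficient when $N\gg p$. In algebraic complexity, $f$ is a depth-three arithmetic circuit with top fan-in $s$.

Andoni, Dudeja, Hsu, and Vodrahalli (2019) solved the case of one monomial with observed features. They showed that $\log|\cdot|$ makes the model linear and also removes the linear dependencies among the features. They asked about larger families of sparse polynomials over correlated features, and proposed a general strategy: transform the data so that every relevant variable takes part in interactions of constant order. The results we know for sums of products have at least one of the following restrictions.

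1. The features are observed and independent, and the cost is exponential in $d$ (Andoni et al., 2014).
2. The learner chooses its inputs, and $s$ is bounded (Karnin and Shpilka, 2009; Sinha, 2016; Saraf et al., 2025).
3. The learner chooses its inputs, the circuit is random or otherwise non-degenerate, and $p$ is at least quadratic in $d$ (Kayal and Saha, 2019; Bhargava et al., 2022).

Some assumption on the instance is to be expected, because distribution-free learning of depth-three circuits is cryptographically hard (Klivans and Sherstov, 2009). We take the vectors $u_i$ to be random. The natural methods still run into difficulties.

1. Regression on all monomials in $x$ has $\binom{p+d-1}{d}$ unknowns.
2. Dimension reduction (Chen and Meka, 2020) gains nothing, since the $u_i$ span $\mathbb R^p$.
3. The logarithm does not distribute over a sum. For large $d$, the value $\log|y|$ roughly follows the largest monomial, and which monomial is largest depends on all the features at once.

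**Our contributions.** We give a polynomial-time algorithm that recovers all the parameters from noiseless examples, under four assumptions:

- the $u_i$ are independent standard Gaussian vectors;
- any two sets $S_j$ share at most a fixed number $t$ of elements;
- each $|c_j|$ lies between $e^{-\sqrt d}$ and $e^{\sqrt d}$;
- $\min(p,d)\ge C\log(psd/\delta)$, where $\delta$ is the failure probability.

The sets and coefficients are otherwise arbitrary, and the learner does not see the features. Taking $t=0$ and $c_j=1$ gives a random homogeneous depth-three circuit. Its degree and top fan-in can be exponentially larger than the number of variables.

The new ingredient is a transform of the response. Write $T_j$ for the $j$-th term of $f$. If $\lambda\le1$ is somewhat larger than $\sqrt{\log(s)/d}$, then $|f|^\lambda$ is close in $L_1$ to $\sum_j|T_j|^\lambda$. At that scale, the moments of $|f|^\lambda$ can still be estimated from polynomially many examples. The approximation fails near $\lambda=0$, where the two sides tend to $1$ and $s$. We nevertheless extrapolate to $\lambda=0$ and differentiate, as in the replica trick. The outcome is not $\log|f|$. We prove that, against any fixed test function, it is

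$$\sum_{j}\log|T_j(x)|=\text{constant}+\sum_j\sum_{i\in S_j}\log|\langle u_i,x\rangle|.$$

So the transform is additive over both layers of the circuit. A spectral method then finds the features, and a higher derivative in $\lambda$ shows which features belong to the same monomial.

## 2. Preliminaries

We now state the model and collect the standard facts that the proofs use.

### 2.1. Problem statement

Fix an integer $t\ge0$. Let $S_1,\dots,S_s$ be sets with union $[N]$, and let $c_1,\dots,c_s$ be real numbers, such that

$$|S_j|=d,\qquad |S_j\cap S_l|\le t\quad(j\ne l),\qquad \big|\log|c_j|\big|\le\sqrt d. \tag{1}$$

After these are fixed, $U=(u_1,\dots,u_N)$ is drawn with independent $u_i\sim\mathcal N(0,I_p)$. Given $U$, the examples are i.i.d. copies of

$$x\sim\mathcal N(0,I_p),\qquad y=\sum_{j=1}^sT_j(x)+\xi,\qquad T_j(x):=c_j\prod_{i\in S_j}\langle u_i,x\rangle. \tag{2}$$

The main theorem has $\xi=0$. Some of our results allow *admissible noise*. This means any $\xi$, possibly dependent on $U$ and $x$, with $|\xi|\le e^{\tau d}\|x\|^d$, where $\tau:=\mathbb E\log|g|$ for $g\sim\mathcal N(0,1)$. The bound is the geometric mean, over $U$, of the magnitude of a monomial with coefficient one.

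A form is determined only up to scale. We therefore write

$$a_i:=\pm u_i/\|u_i\|,\qquad Q_j(x):=\prod_{i\in S_j}\langle a_i,x\rangle,\qquad T_j=K_jQ_j.$$

An output $(\hat a_i,\hat S_j,\hat K_j)$ has *precision* $\epsilon$ if, for some relabeling and some choice of the signs,

$$\hat S_j=S_j,\qquad \|\hat a_i-a_i\|\le\epsilon,\qquad |\hat K_j/K_j-1|\le\epsilon\qquad\text{for all }i,j.$$

The learner knows $s$, $d$ and $t$. Run-time counts operations on real numbers, including Gaussian sampling and evaluations of $\exp$, $\log$ and $\Gamma$.

### 2.2. Concepts and results from Gaussian analysis

Let $H_\alpha$ be the orthonormal Hermite polynomials on $\mathbb R^p$. Let $\mathrm{Sym}^r$ be the space of symmetric tensors of order $r$, with the Frobenius norm. We store its elements in the standard orthonormal basis, which is indexed by the multi-indices with $|\alpha|=r$. For $F\in L_2(\mathcal N(0,I_p))$, let $\mathcal H_rF\in\mathrm{Sym}^r$ have coordinates $\mathbb E[FH_\alpha]$.

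**Lemma 1** *The following hold.*

1. *$\|\mathcal H_rF\|\le\|F\|_2$ and $\mathcal H_rF=\mathbb E[\nabla^rF]/\sqrt{r!}$, with derivatives in the sense of distributions. If $F$ depends only on the projection of $x$ to a subspace $V$, then $\mathcal H_rF\in V^{\otimes r}$.*
2. *$\|H_\alpha\|_4\le3^{|\alpha|/2}$.*
3. *For a unit vector $a$ and even $r\ge2$, we have $\mathcal H_r\log|\langle a,\cdot\rangle|=b_ra^{\otimes r}$, where $|b_r|\ge1/r$.*

The first two parts are standard (O'Donnell, 2014). For the third, Lemma 9 of Andoni et al. (2019) gives $b_{2l}=(-1)^{l-1}2^{l-1}(l-1)!/\sqrt{(2l)!}$, and the bound follows from $\binom{2l}{l}\le4^l$.

We also use the absolute moments

$$m(\lambda):=\mathbb E|g|^\lambda=2^{\lambda/2}\,\Gamma\big(\tfrac{1+\lambda}2\big)/\sqrt\pi.$$

This function is holomorphic and non-zero for $\operatorname{Re}\lambda>-1$. On $[0,1]$ we have $m\le1$. The second derivative of $\log m$ is a quarter of the trigamma function at $(1+\lambda)/2$, so

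$$\pi^2/24\le(\log m)''(\lambda)\le\pi^2/8\qquad(0\le\lambda\le1). \tag{3}$$

### 2.3. Additional notations

We put $L:=\log(psd/\delta)$ and $\bar x:=x/\|x\|$. We write $\mathbb E_x$ for the expectation over one example given $U$, and $\mathbb E_U$ for the expectation over $U$. Constants may depend on $t$. An event is *likely* if it fails with probability $O(e^{-2L})$.

The constant in condition (5) below is chosen last. We may therefore assume that $L$, $p/L$ and $d/L$ exceed any constant fixed earlier.

## 3. Learning sums of monomials

This section defines the transform, gives the algorithm and states the main theorem.

### 3.1. Algorithm

For a positive integer $M$, define the nodes

$$\lambda_0:=12\sqrt{M/d},\qquad \lambda_r:=(1+r/M)\lambda_0\quad(0\le r\le M).$$

For a function $Z$ of $\lambda$, let $\mathcal IZ$ be the polynomial of degree at most $M$ that agrees with $Z$ at the nodes.

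**Definition 2** *For an example $(x,y)$, let $W(\lambda):=(m(\lambda)\|x\|^\lambda)^d$ and $Y(\lambda):=|y|^\lambda/W(\lambda)$. The* replica transform *of order $q$ is*

$$\Psi_q(x,y):=\frac{\mathrm d^q}{\mathrm d\lambda^q}\Big[W(\lambda)\cdot(\mathcal IY)(\lambda)\Big]_{\lambda=0}. \tag{4}$$

Without the interpolation, (4) would equal $\log^q|y|$. With it, $\Psi_q$ is a linear combination of the $M+1$ powers $|y|^{\lambda_r}$, with known weights that depend on $\|x\|$.

**Algorithm 1** Learn Sum of Monomials

**Require:** three independent batches of examples, and parameters $s,d,t,\delta,\epsilon$.

1. Apply $\Psi_1$ and $\Psi_{t+2}$ to the first batch, with $M=\Theta(L)$.
2. Form the empirical Hermite tensor $\hat A$ of $\Psi_1$ at order $3k$, and the empirical Hermite tensor $\hat B$ of $\Psi_{t+2}$ at order $(t+2)k$.
3. Diagonalize a random contraction of $\hat A$ to obtain directions $\hat a_i$.
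4. Use $\hat B$ to decide which sets of $t+2$ directions lie in a common monomial, and assemble the sets $\hat S_j$.
5. For each $j$, read $\hat K_j$ from an example of the second batch on which monomial $j$ dominates.
6. Run Newton's method, with a fixed Jacobian, on the examples of the third batch that have a dominant monomial. **Return** the result.

Appendix B specifies $k$ and Steps 2–4. Appendix C specifies Steps 5 and 6.

### 3.2. Performance guarantees

**Theorem 3** *For every integer $t\ge0$ there is a constant $C$ with the following property. Let $\delta,\epsilon\in(0,1/2)$, consider the model (1)–(2) with $\xi=0$, and suppose that*

$$\min(p,d)\ge C\log(psd/\delta). \tag{5}$$

*Then Algorithm 1 uses at most $(psd/\delta)^C$ examples and $(psd/\delta)^C\log(1/\epsilon)$ time. With probability at least $1-\delta$ over $U$, the examples and its own randomness, its output has precision $\epsilon$.*

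**Remark 4** *The exponent does not depend on how large $s$ and $d$ are relative to $p$. A condition like (5) is needed. For $t=0$, comparing the number of parameters with $\binom{p+d-1}{d}$ shows that identifiability requires $\min(p,d)\ge\log(s)/\log(p+d)$.*

**Remark 5** *With queries, the theorem covers inhomogeneous circuits too. Let $\tilde f$ be a sum of $s$ products of $d$ affine forms in $p-1$ variables, with independent standard Gaussian coefficients. Then $x_1^d\tilde f(x_2/x_1,\dots,x_p/x_1)$ follows (2). Under (5), $\tilde f$ is therefore reconstructed in polynomial time from non-adaptive queries.*

**Remark 6** *Steps 1–4 tolerate admissible noise. They still recover the sets $S_j$ exactly and the directions to any fixed inverse-polynomial accuracy (Proposition 8).*

## 4. Analysis of the transformed data

The proof of Theorem 3 has three parts.

1. Theorem 7 shows that $\Psi_q$ can stand in for $\sum_j\log^q|T_j|$.
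2. Proposition 8 recovers the features and the monomials from two Hermite tensors.
3. Proposition 9 recovers the coefficients and raises the precision.

### 4.1. Properties of the replica transform

The first result allows much larger overlaps than (1) does.

**Theorem 7** *For every integer $q\ge0$ there is a constant $C_0$ with the following property. Consider the model (1)–(2) with $d/2$ in place of $t$ and with admissible noise. Suppose that $C_0\log(psd)\le M\le\min(p,d)/C_0$. Then every function $\varphi\in L_4(\mathcal N(0,I_p))$ that does not depend on $U$ satisfies*

$$\mathbb E_U\bigg|\,\mathbb E_x\Big[\Big(\Psi_q(x,y)-\sum_{j=1}^s\log^q|T_j(x)|\Big)\varphi(x)\Big]\bigg|\le e^{-M/2}\|\varphi\|_4,$$

$$\mathbb E_U\mathbb E_x\big[\Psi_q(x,y)^2\varphi(x)^2\big]\le e^{C_0M}\|\varphi\|_4^2.$$

**Proof** [Proof sketch] Let $X_j(\lambda):=|T_j|^\lambda/W(\lambda)$. At the nodes, $Y$ differs from $\sum_jX_j$ by $O(s^2e^{-6M})$ in $L_1$, and extrapolation magnifies this by at most $e^{3M}$. It remains to extrapolate each $\mathbb E_x[X_j(\lambda)\varphi]$. Its second moment over $U$ involves two independent inputs, which are nearly orthogonal. This controls the function on a complex disc that is much larger than the interval of nodes, and the interpolant converges geometrically. The full proof is in Appendix A. ∎

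### 4.2. Recovering the features and the monomials

**Proposition 8** *For every $t$ and $B_0$ there is a constant $C$ with the following property. Assume (1), (2) with admissible noise, and (5). Then Steps 1–4 use $e^{O(L)}$ examples and time. It is likely that they return the sets $S_j$ and unit vectors with $\|\hat a_i-a_i\|\le e^{-B_0L}$, up to relabeling and signs.*

**Proof** [Proof sketch] By Theorem 7, $\hat A$ estimates a weighted sum of the tensors $a_i^{\otimes3k}$. The Gram matrix of the vectors $a_i^{\otimes k}$ is a Hadamard power of the correlation matrix of the features, so it is close to the identity. One eigendecomposition therefore finds them. Next, take a set $I$ of $t+2$ features and differentiate $\sum_j\log^{t+2}|T_j|$ a total of $k$ times in each. The expectation is negligible unless some monomial contains $I$. The full proof is in Appendix B. ∎

### 4.3. Recovering the circuit to arbitrary precision

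**Proposition 9** *There is a constant $B_0$ with the following property. Assume (1), (2) with $\xi=0$, and (5) with $C$ large enough. Outside an event of probability $O(e^{-2L})$, whenever Steps 1–4 meet the guarantee of Proposition 8, Steps 5 and 6 return an output of precision $\epsilon$. They use $e^{O(L)}$ examples and $e^{O(L)}\log(1/\epsilon)$ time.*

**Proof** [Proof sketch] Each monomial dominates the others on an inverse-polynomial fraction of the inputs, even very near the hyperplane on which one of its factors vanishes. The logarithmic derivative with respect to that factor has a pole on the hyperplane. These poles give a lower bound on the least singular value of the Jacobian. The full proof is in Appendix C. ∎

Theorem 3 follows by applying Proposition 8 with the constant $B_0$ of Proposition 9. The total failure probability is $O(e^{-2L})\le\delta$.

## 5. Related work

We group earlier results by the access that the learner has to $f$, and then describe the origins of our tools.

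### 5.1. Learning polynomials from random examples

Andoni et al. (2014) learn sparse polynomials under product measures, at a cost exponential in the degree. Chen and Meka (2020) learn non-degenerate polynomials of a bounded number of unknown linear forms. The closest work is that of Andoni et al. (2019), from which we take the Hermite expansion of $\log|\cdot|$ and the use of Hadamard powers. Their theorem is attribute-efficient and holds for every covariance with pairwise correlations bounded away from one, but it treats one monomial of observed features. Ours treats many monomials of unobserved features and needs the features to be random. Its sample size is polynomial in $p$, as it must be when dense forms are unknown.

### 5.2. Reconstructing circuits from queries

Klivans and Shpilka (2006) learn depth-three circuits in time exponential in the degree. Other worst-case algorithms bound the top fan-in (Karnin and Shpilka, 2009; Sinha, 2016; Saraf et al., 2025), in some cases with multilinearity as well (Bhargava et al., 2021).

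Kayal and Saha (2019) handle large top fan-in for non-degenerate homogeneous circuits by decomposing spaces of partial derivatives. That approach extends to generalized depth-three circuits (Bhargava et al., 2022) and to random projections of polynomials whose monomials have small overlaps (Baraskar et al., 2024). These algorithms cover small degrees and other fields, which ours does not. They need queries, and they need the degree to be well below the number of variables.

### 5.3. Fractional moments and tensor methods

The replica trick is due to Edwards and Anderson (1975). Andoni et al. (2019) used it to compute the log-moments of a Gaussian. In the random energy model, moments of the partition function above a critical exponent are governed by single terms (Gardner and Derrida, 1989), and Lemma 11 rests on the same effect. Extrapolating analytic functions from inexact values is classical; see Demanet and Townsend (2019).

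Recovering ridge directions from Hermite tensors (Janzamin et al., 2015) and raising the tensor order to handle many components (Bhaskara et al., 2014) are also standard. What we add is the transform that makes these tensors available for a sum of products.

## 6. Summary and open problems

We showed that random homogeneous depth-three circuits are learnable in polynomial time from noiseless Gaussian examples, once the degree and the dimension exceed a constant times the logarithm of the circuit size. Two points may be useful elsewhere.

1. The strategy of transforming the response is not limited to one monomial. The transform only has to be correct on average against test functions, and one transform can then be additive over both sums and products.
2. High degree can help the learner. It spreads out the magnitudes of the monomials, and this is what makes the fractional moments additive.

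Several questions remain. We do not know whether randomness of the forms can be replaced by a bound on their pairwise correlations. Theorem 7 allows overlaps of size $d/2$, but our recovery of the sets $S_j$ is polynomial only for bounded overlaps. Degrees below the threshold (5) are not covered. Finally, our constants are very large, and a practical form of the transform would be of interest.

## Appendix A. Supporting Lemmas and Proof of Theorem 7

Throughout this appendix, $M$ is in the range of Theorem 7 and $C_0$ is large. In particular, $30\lambda_0\le1/4$ and $30\lambda_0\sqrt d=360\sqrt M\le M$.

A *normalized monomial* is a function

$$X(\lambda)=|c|^\lambda\prod_{i\in S}\frac{|\langle u_i,\bar x\rangle|^\lambda}{m(\lambda)},\qquad |S|\le d,\quad\big|\log|c|\big|\le\sqrt d.$$

The functions $X_j=|T_j|^\lambda/W$ are examples. For $|\lambda|\le30\lambda_0$, the factor $|c|^\lambda$ has modulus at most $e^M$. For each fixed $x\ne0$, the variables $\langle u_i,\bar x\rangle$ are independent standard Gaussians.

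### A.1. Extrapolation

**Lemma 10** *Let $z\in\mathbb C$ with $|z|\le\lambda_0$.*

1. *$(\mathcal IZ)(z)=\sum_r\ell_r(z)Z(\lambda_r)$, where $\sum_r|\ell_r(z)|\le e^{3M}$.*
2. *There is a complex measure $\pi_z$ on the circle $|\lambda|=30\lambda_0$, of total variation at most $e^{-2M}$, such that $Z(z)-(\mathcal IZ)(z)=\int Z\,\mathrm d\pi_z$ for every $Z$ that is holomorphic near the closed disc.*

**Proof** We have $|z-\lambda_r|\le3\lambda_0$ for all $r$. So the Lagrange polynomials satisfy $|\ell_r(z)|\le(3M)^M/(r!\,(M-r)!)$. These bounds sum to $(6M)^M/M!\le(6e)^M\le e^{3M}$.

For the second part, let $\omega(\lambda):=\prod_r(\lambda-\lambda_r)$. Hermite's remainder formula reads

$$Z(z)-(\mathcal IZ)(z)=\frac1{2\pi\mathrm i}\oint_{|\lambda|=30\lambda_0}\frac{\omega(z)}{\omega(\lambda)}\,\frac{Z(\lambda)}{\lambda-z}\,\mathrm d\lambda.$$

The total variation is at most $\frac{30}{29}(3/28)^{M+1}\le e^{-2M}$. ∎

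### A.2. Additivity at the nodes

**Lemma 11** *Fix $x\ne0$ and a node $\lambda$.*

1. *Every normalized monomial satisfies $\mathbb E_UX(\lambda)^2\le e^{O(M)}$.*
2. *If the sets of $X$ and $X'$ have a symmetric difference of size at least $d$, then $\mathbb E_U\sqrt{X(\lambda)X'(\lambda)}\le e^{-6M}$.*
3. *In the setting of Theorem 7, $\mathbb E\,|Y(\lambda)-\sum_jX_j(\lambda)|\le s^2e^{-6M}$ and $\mathbb E\,Y(\lambda)^2\le e^{O(M)}$, where the expectations are over $U$ and the noise.*

**Proof** By (3), $m(2\lambda)/m(\lambda)^2\le e^{\pi^2\lambda^2/8}$. Since $\lambda^2d\le576M$, the first part follows.

Also by (3), $\log m(\lambda)-2\log m(\lambda/2)\ge\pi^2\lambda^2/96\ge\lambda^2/10$. In $\mathbb E_U\sqrt{XX'}$, a shared index contributes a factor of $1$. Every other index contributes $m(\lambda/2)/\sqrt{m(\lambda)}\le e^{-\lambda^2/20}$. Since $\lambda^2d\ge144M$, the expectation is at most $e^Me^{-7M}$.

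For the third part, let $T_{j^*}$ be a term of largest modulus. The function $|\cdot|^\lambda$ is subadditive, so

$$0\le\sum_j|T_j|^\lambda-\Big|\sum_jT_j\Big|^\lambda\le2\sum_{j\ne j^*}|T_j|^\lambda\le2\sum_{j<l}|T_jT_l|^{\lambda/2}.$$

By subadditivity and (3), the noise changes $Y(\lambda)$ by at most

$$|\xi|^\lambda/W(\lambda)\le\big(e^{\lambda\tau}/m(\lambda)\big)^d\le e^{-\pi^2\lambda^2d/48}\le e^{-6M}.$$

Divide the first display by $W(\lambda)$ and apply the second part. The total error is at most $(s(s-1)+1)e^{-6M}\le s^2e^{-6M}$. Finally, $Y\le1+\sum_jX_j$ and $s\le e^M$, which gives the bound on the second moment. ∎

### A.3. Continuation of one monomial

**Lemma 12** *Let $X$ be a normalized monomial, let $\varphi\in L_2$ not depend on $U$, and let $|z|\le\lambda_0$. Then*

$$\mathbb E_U\big|\mathbb E_x\big[(X(z)-(\mathcal IX)(z))\,\varphi\big]\big|\le2e^{-M}\|\varphi\|_2.$$

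**Proof** Let $e_\lambda(g):=|g|^\lambda/m(\lambda)-1$. As an element of $L_2(\mathcal N(0,1))$, it is holomorphic for $\operatorname{Re}\lambda>-1/2$ and vanishes at $\lambda=0$. Hence $\|e_\lambda\|_2^2\le C'|\lambda|^2$ for $|\lambda|\le1/4$, where $C'$ is absolute.

The function $e_\lambda$ is even and has mean zero, so its Hermite expansion contains only even degrees $r\ge2$. For standard Gaussians $g,g'$ with correlation $\rho$, this gives

$$\mathbb E\big[(1+e_\lambda(g))\overline{(1+e_\lambda(g'))}\big]=1+\sum_{r\ge2\text{ even}}|\hat e_\lambda(r)|^2\rho^r\in\big[1,\;e^{C'|\lambda|^2\rho^2}\big].$$

Let $|\lambda|=30\lambda_0$. Let $x'$ be an independent copy of $x$, and put $\rho:=\langle\bar x,\bar x'\rangle$. We expand the square and average over the independent vectors $u_i$ first:

$$\mathbb E_U\big|\mathbb E_x[X(\lambda)\varphi]\big|^2\le e^{2M}\,\mathbb E\big[|\varphi(x)\varphi(x')|\,e^{C'|\lambda|^2d\rho^2}\big]\le e^{2M}\|\varphi\|_2^2\;\mathbb E\,e^{p\rho^2/4}.$$

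The second inequality uses three facts:

- $2|\varphi(x)\varphi(x')|\le\varphi(x)^2+\varphi(x')^2$;
- the law of $\rho$ given $x$ does not depend on $x$;
- $C'|\lambda|^2d=360^2C'M\le p/4$.

A coordinate of a uniform unit vector has $\mathbb E\rho^{2r}\le(2r-1)!!/p^r$. Thus $\mathbb Ee^{p\rho^2/4}\le\mathbb Ee^{g^2/4}=\sqrt2$. It follows that $\mathbb E_U|\mathbb E_x[X(\lambda)\varphi]|\le2e^M\|\varphi\|_2$ on the whole circle.

For almost every $(U,x)$, the function $X$ is holomorphic near the disc. Lemma 10(2) and Fubini's theorem complete the proof. ∎

### A.4. Proof of Theorem 7

Let $D(z):=(\mathcal IY)(z)-\sum_jX_j(z)$. We split it as

$$D=\mathcal I\Big(Y-\sum_jX_j\Big)+\sum_j(\mathcal IX_j-X_j).$$

Bound the first term by Lemmas 10(1) and 11(3), and the second by Lemma 12. For $|z|\le\lambda_0$ and any fixed $\psi\in L_2$, we get

$$\mathbb E_U\big|\mathbb E_x[D(z)\psi]\big|\le\big(s^2e^{-3M}+2se^{-M}\big)\|\psi\|_2\le3s^2e^{-M}\|\psi\|_2.$$

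By Cauchy's formula on the circle $|z|=\lambda_0$, the same bound holds for $D^{(r)}(0)$ with an extra factor $r!\,\lambda_0^{-r}\le r!\,d^{r/2}$.

Since $WX_j=|T_j|^\lambda$, the Leibniz rule gives

$$\Psi_q-\sum_j\log^q|T_j|=\sum_{r=0}^q\binom qrW^{(q-r)}(0)\,D^{(r)}(0).$$

For $r\le q$, we have $|W^{(r)}(0)|\le\big(O(d)(1+|\log\|x\||)\big)^r$. Therefore $\|W^{(r)}(0)\varphi\|_2\le O(d\log p)^r\|\varphi\|_4$. Taking $\psi=W^{(q-r)}(0)\varphi$ bounds the bias by $(psd)^{O(1)}e^{-M}\|\varphi\|_4$. This is at most $e^{-M/2}\|\varphi\|_4$ when $C_0$ is large.

In the same way, Lemma 10(1) and Cauchy's formula give

$$|\Psi_q|\le e^{3M}\big(O(d)(1+|\log\|x\||)\big)^q\max_rY(\lambda_r).$$

The bound on the second moment now follows from Lemma 11(3) and the Cauchy–Schwarz inequality. ∎

## Appendix B. Proof of Proposition 8

### B.1. Regularity of the forms

Put $R:=p/L$ and $\mu:=3/\sqrt R$.

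**Lemma 13** *It is likely that, for all $i\ne i'$ and all $j,l$,*

$$\tfrac12\sqrt p\le\|u_i\|\le2\sqrt p,\qquad|\langle a_i,a_{i'}\rangle|\le\mu,\qquad\big|\log|K_j/K_l|\big|\le4\sqrt d.$$

**Proof** The first bound fails with probability $e^{-\Omega(p)}$ for each $i$. The second fails with probability at most $2e^{-p\mu^2/2}=2e^{-4.5L}$ for each pair.

For the third, $\log|K_j|=\log|c_j|+\sum_{i\in S_j}\log\|u_i\|$. We have $\mathbb E\|u_i\|^\theta=2^{\theta/2}\Gamma(\frac{p+\theta}2)/\Gamma(\frac p2)$. The logarithm of this function has second derivative at most $2/p$ for $|\theta|\le p/2$. By Chernoff's bound with $\theta=\pm p/(2\sqrt d)$, the sum is within $\sqrt d$ of its mean except with probability $2e^{-p/4}$. The mean does not depend on $j$. A union bound, using $N\le sd\le e^L$, finishes the proof. ∎

From here on we work on this event.

### B.2. Estimating the tensors

Let $q:=t+2$ and $\eta:=e^{-B_1L}$, where $B_1:=2\max(B_0,1)+2q+20$. Let $k$ be the least even integer with $R^{-k/4}\le\eta$. Then

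$$L/\log R\le k\le4B_1L/\log R+2.$$

For any constant $C'$ that depends only on $t$, taking $C$ large in (5) ensures that

$$(C'\mu)^k\le\eta\qquad\text{and}\qquad(C')^k\le e^L. \tag{6}$$

For $1\le r\le\max(3,q)$, we also have

$$\dim\mathrm{Sym}^{rk}\le\big(e(1+p/k)\big)^{rk}\le R^{2rk}\le\eta^{-8r}p^{4r}=e^{O(L)}.$$

Here we used $p/k\le R\log R$. The implied constant does not depend on $C$.

Let $\nu_i\ge1$ be the number of sets $S_j$ that contain $i$. Define

$$A:=\mathcal H_{3k}\sum_j\log|T_j|=b_{3k}\sum_i\nu_i\,a_i^{\otimes3k},\qquad B:=\mathcal H_{qk}\sum_j\log^q|T_j|.$$

The coordinates of $\hat A$ and $\hat B$ are the sample means of $\Psi_1H_\alpha$ and $\Psi_qH_\alpha$. Take $e^{(C_0+1)M}$ examples, where $C_0$ is valid in Theorem 7 for both orders. By that theorem, Lemma 1(2) and (6), each coordinate has expected absolute error at most $2e^{-M/2}e^L$. Choose $M$ to be a large enough constant multiple of $L$, which (5) permits. Summing over the coordinates and applying Markov's inequality, it is likely that

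$$\|\hat A-A\|\le\eta,\qquad\|\hat B-B\|\le\eta.$$

### B.3. Finding the directions

Let $V_i:=a_i^{\otimes k}$. By Gershgorin's theorem, the Gram matrix of these vectors is within $N\mu^k\le N\eta$ of the identity in operator norm. The polar decomposition then gives orthonormal vectors $O_i\in\mathrm{Sym}^k$ with $\|O_i-V_i\|\le N\eta$. Regarding $\hat A$ as an element of $(\mathrm{Sym}^k)^{\otimes3}$, we obtain

$$\hat A/b_{3k}=\sum_i\nu_iO_i^{\otimes3}+E,\qquad\|E\|\le3k\eta+3sdN\eta\le e^{3L}\eta.$$

Contract one mode with a standard Gaussian vector $G\in\mathrm{Sym}^k$. The result is the symmetric matrix

$$\sum_i\nu_i\langle G,O_i\rangle\,O_iO_i^T+E(G).$$

Since $\mathbb E\|E(G)\|^2=\|E\|^2$, it is likely that $\|E(G)\|\le e^{4L}\eta$. The numbers $\nu_i\langle G,O_i\rangle$ are independent Gaussians of variance at least one. So it is likely that they are $e^{-4L}$-separated from one another and from zero.

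By the theorems of Weyl and Davis–Kahan, exactly $N$ eigenvalues exceed $e^{-4L}/2$ in modulus. Their unit eigenvectors are within $O(e^{8L}\eta)$ of the vectors $\pm V_i$. View each eigenvector as a matrix in $\mathbb R^p\otimes\mathrm{Sym}^{k-1}$, and let $\hat a_i$ be its top left singular vector. The matrix $V_i=a_i\otimes a_i^{\otimes(k-1)}$ has rank one and norm one. Hence, for a suitable sign of $a_i$,

$$\|\hat a_i-a_i\|=O(e^{8L}\eta)\le\sqrt\eta\le e^{-B_0L}.$$

It is enough to compute the eigenvectors and singular vectors to accuracy $\eta$, which takes polynomial time.

### B.4. Finding the sets

Let $I\subseteq[N]$ have size $q$. The Gram matrix $\Phi_I$ of $(a_i)_{i\in I}$ has eigenvalues in $[1/2,2]$. The same is true for any collection of at most $q$ directions. Let $(v_i)_{i\in I}$ be the dual basis in the span of $(a_i)_{i\in I}$, so that $\langle v_i,a_l\rangle=\mathbb 1_{\{i=l\}}$ for $l\in I$. Then $\|v_i\|\le\sqrt2$, and $|\langle v_i,a_l\rangle|=O(\mu)$ for $l\notin I$. Define

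$$Z_I:=\bigotimes_{i\in I}v_i^{\otimes k}.$$

To evaluate $\langle B,Z_I\rangle$, expand

$$\sum_j\log^q|T_j|=\sum_j\Big(\log|K_j|+\sum_{l\in S_j}\log|\langle a_l,x\rangle|\Big)^q$$

into products of $q$ factors. By Hölder's inequality, the $L_2$ norms of these products sum to at most $s\cdot O(d\log p)^q\le e^{qL}$. In particular, $\|B\|\le e^{qL}$.

*Products that omit a member of $I$.* Suppose that a product $F$ omits $i\in I$. Let $\Pi$ be the projection to the span of the directions in $F$. Then $\|\Pi v_i\|=O(\mu)$. By Lemma 1(1) and (6),

$$|\langle\mathcal H_{qk}F,Z_I\rangle|\le\|F\|_2\prod_{l\in I}\|\Pi v_l\|^k\le\eta\|F\|_2.$$

Together these products contribute at most $e^{qL}\eta$.

*The remaining products.* Each of these equals $F_I:=\prod_{i\in I}\log|\langle a_i,x\rangle|$, and there are $q!$ of them for every $S_j$ that contains $I$. Differentiation along $v_i$ acts only on the $i$-th factor of $F_I$. For even $k\ge2$, the $k$-th distributional derivative of $\log|\cdot|$ has Fourier transform $(-1)^{k/2+1}\pi|\omega|^{k-1}$. Pairing with the density of $\mathcal N(0,\Phi_I)$, Lemma 1(1) and Parseval's identity give

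$$\sqrt{(qk)!}\;\big|\langle\mathcal H_{qk}F_I,Z_I\rangle\big|=2^{-q}\int_{\mathbb R^q}\prod_i|\omega_i|^{k-1}\,e^{-\omega^T\Phi_I\omega/2}\,\mathrm d\omega.$$

If $\Phi_I$ is the identity, the right side equals $(\sqrt{k!}\,|b_k|)^q$. In general $\omega^T\Phi_I\omega\le2\|\omega\|^2$, so by rescaling it is at least $2^{-qk/2}$ times that value. Using $(qk)!\le q^{qk}(k!)^q$ and (6), we get

$$\big|\langle\mathcal H_{qk}F_I,Z_I\rangle\big|\ge(2q)^{-qk/2}k^{-q}\ge2e^{-L}.$$

*The test.* The algorithm builds $\hat Z_I$ in the same way from the vectors $\hat a_i$. Each dual vector moves by $O(\sqrt\eta)$. By (6),

$$|\langle\hat B,\hat Z_I\rangle-\langle B,Z_I\rangle|=O\big(e^{(q+1)L}\sqrt\eta\big)\le e^{-2L}.$$

Consequently $|\langle\hat B,\hat Z_I\rangle|\ge e^{-L}$ if and only if $I$ is contained in some $S_j$.

We run this test on all sets of size $q$, of which there are at most $N^q$. A set $J$ of size $t+1$ lies in at most one $S_j$. If it lies in one, that $S_j$ is the union of the accepted sets that contain $J$. Ranging over $J$ yields exactly the sets $S_1,\dots,S_s$. ∎

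## Appendix C. Proof of Proposition 9

### C.1. Dominance on a hyperplane

Put $\Lambda:=\sqrt{Ld}$. For $i\in[N]$, let $T_l^{(i)}$ be $T_l$ with the factor $\langle u_i,\cdot\rangle$ deleted, if it occurs.

**Lemma 14** *There is a constant $C_1\ge2$ such that the following is likely, with $\alpha:=e^{-C_1L}$. For every $j$ and every $i\in S_j$, a standard Gaussian vector $z$ in $u_i^\perp$ satisfies*

$$|T_j^{(i)}(\bar z)|\ge e^\Lambda\,|T_l^{(i)}(\bar z)|\quad\text{for all }l\ne j \tag{7}$$

*with probability at least $2\alpha$.*

**Proof** Fix $j$ and $i$, and condition on $u_i$. The projections of the other forms to $u_i^\perp$ are independent standard Gaussian vectors. We apply Appendix A in this space of dimension $p-1$. For this proof, $M$ is a large constant multiple of $L$ with $M\ge144L$, chosen independently of $B_0$.

Let $X_l$ be the normalized monomial of $T_l^{(i)}$. Any two of their sets have a symmetric difference of size at least $2(d-t)-1\ge d$.

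We have $X_j(0)=1$. By Lemma 12 with $\varphi=1$, we have $\mathbb E_z(\mathcal IX_j)(0)\ge1/2$ except with probability $4e^{-M}$. In that case, Lemma 10(1) gives a node $\lambda$ with

$$\mathbb E_zX_j(\lambda)\ge e^{-3M}/2.$$

Let $\mathcal F$ be the event that (7) fails. The monomial $T_j^{(i)}$ has $d-1$ factors, the others have at least as many, and $m\le1$ at the nodes. So on $\mathcal F$, some $l\ne j$ has $X_j(\lambda)\le e^{\lambda\Lambda}X_l(\lambda)$ at every node. Also $\lambda\Lambda/2\le12\sqrt{ML}\le M$. By Lemma 11(2), every node satisfies

$$\mathbb E_U\mathbb E_z\big[X_j(\lambda)\mathbb 1_{\mathcal F}\big]\le e^M\sum_{l\ne j}\mathbb E_U\mathbb E_z\sqrt{X_j(\lambda)X_l(\lambda)}\le se^{-5M}.$$

Apply Markov's inequality to this bound and to Lemma 11(1). Except with probability $2e^{-M}$, all nodes satisfy

$$\mathbb E_z[X_j\mathbb 1_{\mathcal F}]\le e^{-3M}/4,\qquad\mathbb E_zX_j^2\le e^{O(M)}.$$

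At the node found above, the Cauchy–Schwarz inequality gives

$$\mathbb P_z(\mathcal F^c)\ge(e^{-3M}/4)^2\big/\,\mathbb E_zX_j^2\ge e^{-O(M)}.$$

A union bound over the $sd$ pairs $(j,i)$ completes the proof. ∎

We work on this event and that of Lemma 13. Set

$$\kappa:=\alpha/(4sd),\qquad\gamma:=\kappa^3,$$

and choose $B_0$ so that $e^{-B_0L}\le\gamma^{10}$. Note that $\kappa\le e^{-2L}$ and $\log(1/\gamma)=O(L)$. For $C$ large in (5),

$$e^{\Lambda/2-4\sqrt d}\ge\gamma^{-9}. \tag{8}$$

Condition on the first batch, and assume that the sets $S_j$ are known and that $\|\hat a_i-a_i\|\le\gamma^{10}$ for all $i$.

### C.2. Estimating the coefficients

Let $\hat Q_j(x):=\prod_{i\in S_j}\langle\hat a_i,x\rangle$. We say that $x$ is *retained for $j$* if

$$\|x\|\le3\sqrt p,\qquad\min_{i\in[N]}|\langle\hat a_i,x\rangle|\ge\gamma/2,\qquad|\hat Q_j(x)|\ge e^{\Lambda/2}|\hat Q_l(x)|\ \text{ for all }l\ne j.$$

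The algorithm can check these conditions. Under the first two, each ratio $\langle a_i,x\rangle/\langle\hat a_i,x\rangle$ is within $6\sqrt p\,\gamma^9$ of one. Together with Lemma 13 and (8), this shows that a point retained for $j$ satisfies

$$|Q_l/\hat Q_l-1|\le\gamma^8\ \text{ for all }l,\qquad\sum_{l\ne j}|T_l|\le\gamma^8|T_j|. \tag{9}$$

We next exhibit many retained points. For $i\in S_j$, let $\mathcal G_{ji}$ be the set of $z\in a_i^\perp$ that satisfy (7) and

$$\|z\|\le2\sqrt p,\qquad|\langle a_l,z\rangle|\ge\kappa\ \text{ for all }l\ne i.$$

The norm bound fails with probability $e^{-\Omega(p)}\le\alpha/4$. The last condition fails with probability at most $N\kappa\le\alpha/4$. So $\mathcal G_{ji}$ has Gaussian measure at least $3\alpha/2$ in the hyperplane.

**Lemma 15** *If $z\in\mathcal G_{ji}$ and $\gamma\le|r|\le2\gamma$, then $x=z+ra_i$ is retained for $j$. Moreover, $|\langle\hat a_i,x\rangle-r|\le\gamma/2$, and $|\langle\hat a_l,x\rangle|\ge\kappa/2$ for $l\ne i$.*

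**Proof** We have $\|x\|\le3\sqrt p$, and the bounds on the inner products follow from $\|\hat a_l-a_l\|\le\gamma^{10}$.

Moving from $z$ to $x$ changes each form other than the $i$-th by a relative amount of at most $2\gamma/\kappa$. Hence each $T_l^{(i)}$ changes by a factor of at most two. If $i\in S_l$, then (7) gives $|T_j(x)/T_l(x)|\ge e^\Lambda/4$. If $i\notin S_l$, it gives

$$|T_j(x)/T_l(x)|\ge\frac{e^\Lambda|r|\,\|u_i\|}{4\|z\|}\ge\frac{\gamma e^\Lambda}{16}.$$

In both cases, Lemma 13 and (8) yield $|Q_j(x)/Q_l(x)|\ge2e^{\Lambda/2}$. The first bound in (9) needs only the first two retention conditions, so the third condition follows. ∎

A random input is therefore retained for $j$ with probability at least $\alpha\gamma/4$. It is likely that a second batch of size $e^{O(L)}$ contains such an example for every $j$. Take one and set $\hat K_j:=y/\hat Q_j(x)$. By (9), $\hat K_j/K_j=1+O(\gamma^8)$. With $\hat T_j:=\hat K_j\hat Q_j$, every example retained for $j$ then satisfies

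$$|\hat T_j/y-1|+\sum_{l\ne j}|\hat T_l/y|=O(\gamma^8). \tag{10}$$

### C.3. A lower bound on the Jacobian

Let $\theta=((\beta_j)_j,(h_i)_i)$, where $\beta_j\in\mathbb R$ and $h_i\perp\hat a_i$. Define

$$f_\theta(x):=\sum_j\hat K_j(1+\beta_j)\prod_{i\in S_j}\langle\hat a_i+h_i,x\rangle.$$

The true function is $f_{\theta^*}$, where

$$\hat a_i+h_i^*=\frac{a_i}{\langle a_i,\hat a_i\rangle},\qquad\hat K_j(1+\beta_j^*)=K_j\prod_{i\in S_j}\langle a_i,\hat a_i\rangle.$$

Thus $\|\theta^*\|=O(\gamma^8\sqrt{sd})\le\gamma^7$.

The derivative of $f_\theta(x)/y$ at the origin, in a unit direction $\theta$, is

$$D_x(\theta)=\sum_j\frac{\hat T_j(x)}y\,J_j(x),\qquad J_j(x):=\beta_j+\sum_{i\in S_j}\frac{\langle h_i,x\rangle}{\langle\hat a_i,x\rangle}.$$

At a retained point, $|J_l|\le\gamma^{-2}$ for all $l$. By (10), a point retained for $j$ has $D_x(\theta)=J_j(x)+O(\gamma^6)$.

**Lemma 16** *Every unit direction $\theta$ satisfies $\mathbb E_x\big[D_x(\theta)^2\,\mathbb 1_{\{x\text{ is retained}\}}\big]\ge2\gamma^6$.*

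**Proof** We find an index $j$ such that, with probability at least $\alpha\gamma/4$, the point $x$ is retained for $j$ and $|J_j(x)|\ge\gamma^2$. This suffices, because $(\alpha\gamma/4)(\gamma^2/2)^2\ge2\gamma^6$. Let $i$ maximize $\|h_i\|$.

Suppose first that $\|h_i\|<\gamma^2$. Then some $j$ has $|\beta_j|\ge1/\sqrt{2s}$. Every point retained for this $j$ satisfies $|J_j|\ge1/\sqrt{2s}-6d\sqrt p\,\gamma\ge\gamma^2$.

Suppose now that $\|h_i\|\ge\gamma^2$, and take any $j$ with $i\in S_j$. Since $h_i\perp\hat a_i$, the projection of $h_i$ to $a_i^\perp$ has norm at least $0.9\|h_i\|$. So the points $z\in\mathcal G_{ji}$ with $|\langle h_i,z\rangle|\ge\kappa\|h_i\|$ have measure at least $3\alpha/2-\kappa\ge\alpha$.

Take such a point $z$, and let $x=z+ra_i$ with $\gamma\le|r|\le2\gamma$. By Lemma 15, the $i$-th fraction in $J_j$ has modulus at least $\kappa\|h_i\|/(6\gamma)$, and its sign is that of $r\langle h_i,z\rangle$. The other fractions sum to at most $6d\sqrt p\,\|h_i\|/\kappa$ in modulus. For one of the two signs of $r$, the $i$-th fraction does not oppose $\beta_j$. For that sign,

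$$|J_j(x)|\ge\Big(\frac1{6\kappa^2}-\frac{6d\sqrt p}\kappa\Big)\|h_i\|\ge\gamma^2.$$

The coordinate $r$ is a standard Gaussian independent of $z$. It lies in the required interval with probability at least $\gamma/4$. ∎

### C.4. The iteration

Let the third batch have size $n$. Let $\mathcal R(\theta)$ be the vector with entries $n^{-1/2}(f_\theta(x)/y-1)$, one for each retained example. Then $\mathcal R(\theta^*)=0$. Let $\mathbf J$ be the Jacobian of $\mathcal R$ at the origin.

At retained points, the linear functionals $D_x$ have norm at most $2\gamma^{-2}$. So the expected squared Frobenius distance between $\mathbf J^T\mathbf J$ and its mean is at most $16\gamma^{-8}/n$. Take $n\ge\gamma^{-20}e^{2L}$. By Lemma 16 and Chebyshev's inequality, it is likely that $\mathbf J$ has full column rank and that its pseudoinverse satisfies $\|\mathbf J^+\|\le\gamma^{-3}$.

For a retained example,

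$$\frac{f_\theta(x)}y=\sum_j\frac{\hat T_j}y(1+\beta_j)\prod_{i\in S_j}\Big(1+\frac{\langle h_i,x\rangle}{\langle\hat a_i,x\rangle}\Big).$$

Each of the $d+1$ affine factors has gradient of norm at most $6\sqrt p/\gamma$. When $\|\theta\|\le\gamma^2$, each is within $1/(d+1)$ of one. By (10), the Hessian then has norm $O(d^2p/\gamma^2)\le\gamma^{-3}$. So the Jacobian of $\mathcal R$ is $\gamma^{-3}$-Lipschitz on this ball.

Start at $\theta_0=0$ and iterate

$$\theta_{r+1}:=\theta_r-\mathbf J^+\mathcal R(\theta_r).$$

As long as $\|\theta_r\|\le2\gamma^7$, we have

$$\|\theta_{r+1}-\theta^*\|=\big\|\mathbf J^+\big[\mathbf J(\theta_r-\theta^*)-\mathcal R(\theta_r)+\mathcal R(\theta^*)\big]\big\|\le\gamma^{-6}\cdot2\gamma^7\,\|\theta_r-\theta^*\|\le\tfrac12\|\theta_r-\theta^*\|.$$

By induction, $\|\theta_r-\theta^*\|\le2^{-r}\gamma^7$, and so $\|\theta_r\|\le2\gamma^7$, for all $r$.

After $O(\log(d/\epsilon))$ iterations, return the sets $S_j$, the unit vectors $(\hat a_i+h_i)/\|\hat a_i+h_i\|$, and the coefficients $\hat K_j(1+\beta_j)\prod_{i\in S_j}\|\hat a_i+h_i\|$. This output has precision $\epsilon$. Each iteration takes $e^{O(L)}$ time and reuses the same examples. ∎
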